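# UNSTABLE NEWTON–GMRES ITERATIONS AND THE LIMITS OF THEIR MONOTONE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonzero GMRES correction computed from the initial guess 0 lowers the residual of the Newton system. Cătinaş [2] inferred that the Newton–GMRES errors do not increase near a regular solution. We determine how far such a property can hold when the Krylov dimension $m$ is fixed and full steps are taken. For all $N>m\ge2$ we give an orthogonal linear system of order $N$ on which the method converges from almost every starting point. An arbitrarily small constant perturbation of the Jacobian makes it diverge exponentially from almost every starting point.

We then obtain two exact thresholds, valid for GMRES and MINPERT, for $m\ge2$, and for every Jacobian at the solution on which GMRES($m$) can stagnate. With exact Jacobians, a modulus of continuity of the derivative guarantees stability if and only if it is Lipschitz. For affine mappings, small nonincreasing bounds on the perturbations guarantee stability if and only if they are square summable. Finally, for a Lipschitz derivative, a small multiple of $1/\|F(y_k)\|$ inner GMRES cycles preserves the decrease of $\|F\|$. A planar example with restart length one shows that this order is optimal.

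**Key words:** Nonlinear systems, inexact perturbed Newton methods, GMRES, MINPERT, stagnation, monotonicity, stability.

## 1 Introduction

Let $F$ map an open subset of $\mathbb R^N$ into $\mathbb R^N$. We study the equation $F(y)=0$ under the usual conditions:

**(C1)** $F(y^*)=0$;

**(C2)** $F$ is differentiable near $y^*$, and $F'$ is continuous at $y^*$;

**(C3)** $A=F'(y^*)$ is nonsingular.

Dembo, Eisenstat and Steihaug [1] proved that Newton's method converges locally when the relative residuals of its linear systems stay below a constant $\eta<1$. Cătinaş [2] extended their theory to perturbed systems, and applied it to solvers that minimize backward errors, among them GMRES [3] and MINPERT [4]. The experiments in [2] fix the Krylov dimension $m$ instead of $\eta$. With perturbations $\Delta_k$ of the Jacobians, this gives the iteration

$$
\text{(NK)}\qquad
\begin{aligned}
&\text{apply } m \text{ steps of GMRES or MINPERT, from the guess } 0,\\
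&\text{to } (F'(y_k)+\Delta_k)s=-F(y_k),\ \text{obtaining } s_k;\\
&\text{set } y_{k+1}=y_k+s_k .
\end{aligned}
$$

For affine $F$, the GMRES version is restarted GMRES($m$) with exact residuals at the restarts and approximate products inside the cycles, as in the approach of Turner and Walker [5].

A vector $b\neq0$ is a *stagnation vector* of $A$ if

$$b^tA^jb=0,\qquad j=1,\dots,m.$$

Equivalently, GMRES($m$) returns $0$ for $As=b$. The cyclic shift has such vectors for all $m<N$ [6], and complete stagnation is compatible with any nonzero eigenvalues [7]; see also [8]. Examples 4.1 and 4.3 of [2] use the shift to show that (NK) may stand still.

The known positive results suggest that nothing worse happens. Nonzero GMRES corrections are descent directions [9]. For exact Lipschitz Jacobians, Deuflhard's estimate [10, Ch. 2] shows that $\|F\|$ does not increase. Under (C1)–(C3) alone, and with any number of inner restarts, it is concluded in [2, §4.1] that the error curve is nonincreasing from every sufficiently good starting point. Other analyses bound the effect of inexact products within one Krylov solve [11], or obtain sharp rates for the related nonlinear GMRES method under coercivity [12]. We know of no earlier characterization of stability when stagnation is possible.

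We ask for much less than monotonicity. Given bounds $\varepsilon_k\ge0$, call $y^*$ *stable* if for every $R>0$ there is $\delta>0$ such that all sequences (NK) with $\|y_0-y^*\|<\delta$ and $\|\Delta_k\|\le\varepsilon_k$ exist and remain within distance $R$ of $y^*$. Even this property can fail.

Section 2 gives sufficient conditions for stability. Section 3 constructs divergence from almost every starting point. Section 4 proves the thresholds for perturbations and smoothness, and Section 5 treats inner restarts.

All computations are in exact arithmetic. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|y\|_*=\|Ay\|$, and $\mathcal K_m(B,b)=\operatorname{span}\{b,Bb,\dots,B^{m-1}b\}$. In the proofs we take $y^*=0$, and $C$ denotes constants that may change.

## 2 Stability Results for Newton–GMRES and Newton–MINPERT

The monotone property in [2] rests on the following fact.

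**Theorem 2.1.** [1], [2] *Assume (C1)–(C3) and $0\le\eta<t<1$. There is $\delta=\delta(\eta,t)>0$ such that $\|y-y^*\|\le\delta$ and $\|F(y)+F'(y)s\|\le\eta\|F(y)\|$ imply*
$$\|y+s-y^*\|_*\le t\|y-y^*\|_*.$$

In (NK) the relative residual depends on $y$ and may approach 1. A conclusion about the whole error curve therefore needs a radius independent of $\eta$. We shall see that no such radius exists in general.

To treat both solvers together, let $s_\mu(B,b)$, for $\mu\ge0$, minimize

$$E(s)=\frac{\|b-Bs\|^2}{1+\mu\|s\|^2}\qquad\text{over }\mathcal K_m(B,b).$$

GMRES corresponds to $\mu=0$. MINPERT corresponds to $\mu=1$, when $E(s)$ is the squared joint backward error of $s$ [4]. For real $\rho\neq0$,

$$s_\mu(B,\rho b)=\rho\,s_{\mu\rho^2}(B,b).\tag{1}$$

**Lemma 2.1.** *Suppose that $\|B^{-1}\|\le M$ and $\mu M^2\|b\|^2\le1/4$. Then $s=s_\mu(B,b)$ exists, and it is the only vector of $\mathcal K_m(B,b)$ for which $\lambda:=\mu E(s)<M^{-2}$ and*

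$$(Bv)^t(b-Bs)+\lambda v^ts=0\qquad\text{for all }v\in\mathcal K_m(B,b).\tag{2}$$

*Moreover,*

$$\|b-Bs\|^2\le\|b\|^2-\tfrac12\|Bs\|^2,\qquad \|s-s_0(B,b)\|\le\mu M^2\|b\|^2\|s\|.\tag{3}$$

*Proof.* The lower limit of $E$ at infinity exceeds $E(0)=\|b\|^2$, so a minimizer exists. It satisfies (2), with $\lambda\le\mu\|b\|^2\le1/(4M^2)$.

Conversely, suppose that (2) holds with $\lambda<M^{-2}$. The function $v\mapsto\|b-Bv\|^2-E(s)(1+\mu\|v\|^2)$ on $\mathcal K_m(B,b)$ is strictly convex, and its value and gradient vanish at $s$. Hence $s$ is the unique minimizer of $E$.

Taking $v=s$ in (2) gives $\|b-Bs\|^2=\|b\|^2-\|Bs\|^2+2\lambda\|s\|^2$, and so the first inequality. For $v=s-s_0(B,b)$, subtracting the equations (2) of the two minimizers gives $\|Bv\|^2=\lambda v^ts$, and so the second. $\square$

The second inequality is a variant of a bound in [4]. The first shows that the extra hypothesis $\eta<1$ imposed on MINPERT in [2, Th. 4.4] holds for every nonzero correction near $y^*$.

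In the absence of stagnation, the standard compactness argument for restarted GMRES applies (cf. [13]).

**Proposition 2.1.** *Assume (C1)–(C3) and that $A$ has no stagnation vector. There are $\varepsilon>0$ and $t<1$ such that $\|F(y_{k+1})\|\le t\|F(y_k)\|$ whenever $\|y_k-y^*\|\le\varepsilon$ and $\|\Delta_k\|\le\varepsilon$. Thus $y^*$ is stable for $\varepsilon_k\equiv\varepsilon$, and (NK) converges locally.*

*Proof.* For each unit vector $b$ there is a polynomial $q$ of degree less than $m$ with $\|b-Aq(A)b\|<1$. A bound below 1 persists near $(A,b)$. By compactness, there is $\eta<1$ such that $\|b-Bs_0(B,b)\|\le\eta\|b\|$ for all $b$ and all $B$ near $A$. By (3), the MINPERT residual is at most $(\eta+O(\|b\|^2))\|b\|$, and $\|s\|\le C\|b\|$ for both solvers. Finally,

$$\|F(y+s)\|\le\|F(y)+Bs\|+\|s\|\sup_{x\in[y,y+s]}\|F'(x)-B\|,$$

and the supremum tends to zero with $\varepsilon$. Near $y^*$, $\|F(y)\|$ is comparable to $\|y-y^*\|$, which gives the last assertion. $\square$

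The next result allows stagnation. For one unperturbed GMRES cycle, it is essentially the estimate in [10, Ch. 2].

**Theorem 2.2.** *Assume (C1)–(C3), let $F'$ have Lipschitz constant $L$ near $y^*$, and put $M=2\|A^{-1}\|$. Let $\|\Delta\|\le1/(2M)$. Let $s$ be obtained for $(F'(y)+\Delta)s=-F(y)$, from the guess 0, by $l$ cycles of GMRES($m$) or by one cycle of MINPERT ($l=1$). For $y$ in a fixed neighborhood of $y^*$, the condition*

$$4LM^2\,l\,\|F(y)\|\le1\tag{4}$$

*implies*

$$\|F(y+s)\|\le\bigl(1+2M^2l\|\Delta\|^2\bigr)\|F(y)\|.\tag{5}$$

*In particular, $y^*$ is stable for (NK) if $\varepsilon_k\le1/(2M)$ and $\sum\varepsilon_k^2<\infty$.*

*Proof.* Put $B=F'(y)+\Delta$, $\beta=\|F(y)\|>0$ and $x=\|Bs\|$. Near $y^*$ we have $\|B^{-1}\|\le M$. If $d_1,\dots,d_l$ are the corrections of the GMRES cycles, then

$$\|F(y)+Bs\|^2=\beta^2-\sum_i\|Bd_i\|^2\le\beta^2-x^2/l .$$

Together with (3), this gives $\|F(y)+Bs\|\le\beta-x^2/(4l\beta)$ for both solvers. In particular $x\le2\beta$, so $y+s$ is near $y^*$. By Taylor's formula and (4),

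$$\|F(y+s)\|\le\beta-\frac{x^2}{4l\beta}+M\|\Delta\|x+\frac{LM^2}2x^2\le\beta-\frac{x^2}{8l\beta}+M\|\Delta\|x.$$

Maximizing over $x$ gives (5). Stability follows by induction, since $\prod(1+2M^2\varepsilon_k^2)$ is finite. $\square$

Theorem 2.2 restricts the perturbations, the smoothness of $F'$ and the number of restarts. The rest of the paper shows that each restriction is needed.

## 3 Divergence under a Constant Perturbation

Let $2\le m<N$ and $n=m+1$. Let $A$ be a real orthogonal matrix with minimal polynomial $z^n-1$. For $N=n$ we may take the cyclic shift of [2, Ex. 4.1], and for larger $N$ we append an identity block.

The eigenvalues of $A$ are $\lambda_j=e^{2\pi ij/n}$, $j=1,\dots,n$. Denote by $w_j(y)$ the squared norm of the projection of $y$ on the $j$-th eigenspace, and set

$$\Omega=\{y\in\mathbb R^N: w_j(y)>0\text{ for all }j\}.$$

The complement of $\Omega$ is a finite union of proper subspaces. The set on which all the $w_j$ are equal also has measure zero.

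**Theorem 3.1.** *Apply Newton–GMRES($m$) to $F(y)=Ay$, with $y_0\in\Omega$.*

(a) *If $\Delta_k\equiv0$, the iterates converge linearly to $0$, unless all $w_j(y_0)$ are equal.*

(b) *If $\varepsilon>0$ is smaller than an absolute constant and*

$$\Delta_k\equiv\Delta=\frac{\varepsilon}{1-2\varepsilon}(2A+I),\tag{6}$$

*then, for every $y_0\in\Omega$,*

$$\lim_{k\to\infty}\frac{\|y_{k+1}\|}{\|y_k\|}=g=1+\frac{\varepsilon^2}4+O(\varepsilon^3)>1.$$

Part (a) follows from Vecharynski and Langou [14, Cor. 6]. The proof of (b) uses the Lagrange formula for the next-to-last GMRES residual [15], normalized spectral weights as in Forsythe [16], and Hilbert's projective metric [17].

*Proof.* Allow $\varepsilon=0$ for the moment. We have $B=A+\Delta=(A+\varepsilon I)/(1-2\varepsilon)$. Let $y\in\Omega$ and $b=-Ay$, which has the same weights $w_j$ as $y$. The GMRES residual is $p(A)b$, where $p$ minimizes $\sum w_j|p(\lambda_j)|^2$ subject to $\deg p\le m$ and $p(-\varepsilon)=1$. By Lagrange interpolation, the constraint reads

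$$\sum_j\ell_jp(\lambda_j)=1,\qquad \ell_j=\frac{\nu\lambda_j}{n(\lambda_j+\varepsilon)},\qquad\nu=1-(-\varepsilon)^n .$$

In particular $\sum\ell_j=1$. By the Cauchy–Schwarz inequality, the minimizer is given by

$$n\ell_jp(\lambda_j)=x_j,\qquad x_j=\frac{n|\ell_j|^2/w_j}{\sum_i|\ell_i|^2/w_i}.\tag{7}$$

This polynomial is real, by conjugate symmetry. The numbers $x_j$ are positive and have mean 1.

The next right-hand side is $b-AB^{-1}(I-p(A))b$. Thus the $j$-th component of $b$ is multiplied by

$$\sigma_j=2\varepsilon+(1-2\varepsilon)\Bigl(\frac{x_j}\nu+\frac\varepsilon{\lambda_j+\varepsilon}\Bigr)=\kappa(x_j+\zeta_j),\tag{8}$$

where $\kappa=(1-2\varepsilon)/\nu$ and $\zeta_j=\varepsilon(2+\bar\lambda_j)+O(\varepsilon^2)$ do not depend on $y$. All $O$-constants in this proof are absolute. From $\sum\ell_j=1$, the mean of $\varepsilon/(\lambda_j+\varepsilon)$ is $1-1/\nu$. Hence the $\sigma_j$ have mean 1.

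For $\varepsilon=0$, the new weights $x_j^2w_j$ are proportional to $1/w_j$. The squared reduction factor is $n^2/(\sum w_j\sum w_j^{-1})$, which is therefore the same at every step. It is less than 1 unless the weights are equal. This proves (a).

Now let $\varepsilon>0$ be small. Then $\operatorname{Re}\zeta_j>0$, so $\Omega$ is invariant. By (7) and (8), the numbers $x_j^+$ of the next iterate satisfy

$$x_j^+\ \propto\ \frac{x_j}{|x_j+\zeta_j|^2}.\tag{9}$$

By the intermediate value theorem, there is $\Gamma=1+O(\varepsilon)$ for which the numbers

$$x_j^*=\sqrt{\Gamma^2-(\operatorname{Im}\zeta_j)^2}-\operatorname{Re}\zeta_j=1+O(\varepsilon)$$

have mean 1. Since $|x_j^*+\zeta_j|=\Gamma$, they form a fixed point of (9). We show that it attracts every orbit.

Put $t_j=x_j/x_j^*$, $\tau=\min t_j\le1$, $T=\max t_j\ge1$ and $V=T/\tau$. By (9), $t_j^+\propto1/\psi_j(t_j)$, where

$$\psi_j(t)=\alpha_jt+\beta_j+\frac{\gamma_j}t,\qquad(\alpha_j,\beta_j,\gamma_j)=\Gamma^{-2}\bigl((x_j^*)^2,\ 2x_j^*\operatorname{Re}\zeta_j,\ |\zeta_j|^2\bigr).$$

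The three coefficients have sum 1. For small $\varepsilon$ we have $\beta_j\ge\varepsilon$ and $\gamma_j\le\varepsilon/2\le\alpha_j$. For $t\in[\tau,T]$, the inequality $1/t\ge2-t$ gives

$$\psi_j(t)\ge1-(\alpha_j-\gamma_j)(1-\tau)\ge\tau+\varepsilon(1-\tau).$$

In the other direction,

$$\psi_j(t)\le(1-\gamma_j)T+\frac{\gamma_j}\tau\le\frac T\tau\Bigl(\tau+\frac\varepsilon2(1-\tau)\Bigr).$$

Dividing these bounds, we obtain

$$V^+\le\Bigl(1-\frac\varepsilon2(1-\tau)\Bigr)V.\tag{10}$$

Since $V\ge1$ at every step, $\tau\to1$ along the orbit. As $x$ and $x^*$ have the same mean, $x\to x^*$.

It follows that every $|\sigma_j|$ tends to $g=\kappa\Gamma$, and so does $\|y_{k+1}\|/\|y_k\|$. The limiting $\sigma_j$ have mean 1, positive real parts, and imaginary parts $-\varepsilon\sin(2\pi j/n)+O(\varepsilon^2)$. For $n\ge3$ the mean of $\sin^2(2\pi j/n)$ is $1/2$. Since $g=1+O(\varepsilon)$,

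$$1=\frac1n\sum_j\sqrt{g^2-(\operatorname{Im}\sigma_j)^2}=g-\frac{\varepsilon^2}4+O(\varepsilon^3).\qquad\square$$

**Remark 3.1.** Each source of error is harmless by itself. Truncation alone gives part (a), and exact solves with $A+\Delta$ reduce the error by a factor $O(\varepsilon)$ per step. Nor does the inner solver stagnate in (b). By (7), its relative residual is

$$\Bigl(\sum w_j\sum|\ell_j|^2/w_j\Bigr)^{-1/2}\le\Bigl(\sum|\ell_j|\Bigr)^{-1}<1,$$

because some $\ell_j$ are not real. $\square$

The effect persists for every nonlinear mapping with this Jacobian.

**Corollary 3.1.** *Let $F$ satisfy (C1)–(C3), with $A$, $m$ and $\Delta_k$ as in Theorem 3.1(b). For either solver there is $R>0$ with the following property. The proportion, by volume, of the points $y_0$ with $\|y_0-y^*\|<\delta$ whose iterates leave the ball of radius $R$ about $y^*$ tends to 1 as $\delta\to0$.*

*Proof.* Let $\Phi$ be the iteration map of Theorem 3.1(b), and $\Psi$ the present one. The GMRES solution is continuous in $(B,b)$ wherever $B$ is nonsingular and $\dim\mathcal K_m(B,b)=m$. Hence (1) and (3) give $\Psi(y)=\Phi(y)+o(\|y\|)$, uniformly for $y/\|y\|$ in compact subsets of $\Omega$.

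Choose $v>1$ so close to 1 that $\|\Phi(y)\|\ge g'\|y\|$, with $g'>1$, on the cone $K=\{y\in\Omega:V(y)\le v\}$. The unit vectors of $K$ form a compact set, on which $V\circ\Phi<v$ by (10). Thus, for some $R>0$ and $g''>1$, the conditions $y\in K$ and $\|y\|\le R$ imply $\Psi(y)\in K$ and $\|\Psi(y)\|\ge g''\|y\|$. Every orbit that enters $K$ therefore leaves the ball.

The open sets $\{y\in\Omega:V(\Phi^k(y))<v\}$ increase to $\Omega$. Any compact set of directions in $\Omega$ lies in one of them, and then $\Psi^k(y)\in K$ for all sufficiently small $y$ with these directions. Such compact sets exhaust the sphere up to measure zero. $\square$

## 4 Instability at Every Stagnating Jacobian

In the constructions of this section, $m\ge2$ and $A$ is any nonsingular matrix with a unit stagnation vector $a_0$.

When $2m\le N$, all matrices near the cyclic shift have this property. Indeed, for the shift, the forms $b^tA^jb$ vanish at the first coordinate vector $e_1$. Their gradients there are $e_{1+j}+e_{N+1-j}$, $j=1,\dots,m$, which are independent, so the implicit function theorem applies.

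Put $a_j=A^ja_0$. The vectors $a_0,\dots,a_m$ are independent. Otherwise $\mathcal K_m(A,a_0)$ would be invariant, and $a_0$ would both belong to $A\mathcal K_m(A,a_0)$ and be orthogonal to it. Hence $a_{-1},\dots,a_{m-1}$ are independent too.

### 4.1 Prescribing the Krylov Step

Near a stagnation vector, a small change of the matrix produces any short step whose direction is close to $a_1$.

**Lemma 4.1.** *There is a $C^\infty$ matrix function $B=B(b,d,u,t,\mu)$, defined near $(a_0,a_1,a_{-1},0,0)$, such that*

$$s_\mu(B,b)=td\quad(\mu\ge0),\qquad Bu=Au,$$

$$\|B-A\|\le C\bigl(\|b-a_0\|+\|d-a_1\|+|t|\bigr).\tag{11}$$

*Proof.* Set $v_0=b$, $v_1=d$ and $v_j=a_j$ for $2\le j\le m$. Fix a complement $W$ of $\operatorname{span}\{a_{-1},\dots,a_{m-1}\}$. For $\beta\in\mathbb R^m$, define $B$ by

$$Bv_j=v_{j+1}+\beta_jb\quad(0\le j<m),\qquad B=A\ \text{ on }\operatorname{span}\{u\}+W.$$

Then $\mathcal K_m(B,b)=\operatorname{span}\{v_0,\dots,v_{m-1}\}$, which contains $td$ because $m\ge2$. The residual of $td$ is $r=b-t(v_2+\beta_1b)$, and (2) becomes

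$$(v_{j+1}+\beta_jb)^tr+\frac{\mu\|r\|^2}{1+\mu t^2\|d\|^2}\;t\,v_j^td=0,\qquad0\le j<m.$$

When $(b,d,t)=(a_0,a_1,0)$, the left-hand side equals $\beta_j$, whatever $u$ and $\mu$ are. The implicit function theorem gives a smooth solution $\beta$ which vanishes at these points. There $B=A$, so the mean value theorem gives (11). On a small enough neighborhood, Lemma 2.1 identifies $td$ as the minimizer. $\square$

By (1), the lemma can be used in the following form, for $\mu\in\{0,1\}$:

$$F(y_k)=\rho b,\quad F'(y_k)+\Delta_k=B(b,d,u,t,\mu\rho^2)\quad\Longrightarrow\quad y_{k+1}=y_k-\rho td.\tag{12}$$

We shall alternate two nearly opposite steps whose sum points away from the solution.

### 4.2 Perturbed Jacobians

With accurate inner solves, $\Delta_k\to0$ suffices for superlinear convergence [2, Cor. 3.1]. With $m$ fixed, it does not even ensure stability.

**Theorem 4.1.** *Assume (C1)–(C3), $m\ge2$, and that $A$ has a stagnation vector. The following hold for both solvers.*

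(a) *For every $\varepsilon>0$, the solution is unstable for the bounds $\varepsilon_k\equiv\varepsilon$.*

(b) *Let $F$ be affine and $1/(4\|A^{-1}\|)\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$. Then the solution is stable if and only if $\sum\varepsilon_k^2<\infty$.*

*Proof.* Let $t\ge0$ be small and $\|z-a_{-1}\|\le t$. Consider the two steps

$$\rho z\ \longmapsto\ \rho(z+ta_1)\ \longmapsto\ \rho(1+t^2)z.\tag{13}$$

In (12) take $u=a_{-1}$ and $b=F(y)/\rho$, where $y$ is the current point. The first step has direction $d=a_1$ and scalar parameter $-t$. The second has direction $d=a_1-tz$ and parameter $t$.

Let $e(\rho)$ be the supremum of $\|F'(y)-A\|$ over $\|y\|\le2\rho\|a_{-1}\|$. At both points $\|b-a_0\|\le C(t+e(\rho))$. Thus, if $t$, $e(\rho)$ and $\mu\rho^2$ are below fixed constants, both steps are realized by perturbations with

$$\|\Delta\|\le C_1\bigl(t+e(\rho)\bigr).$$

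For (a), fix $t>0$ and $\rho_1>0$ so small that the construction applies and gives $\|\Delta\|\le\varepsilon$ for all $\rho\le\rho_1$. Starting from an arbitrarily small $\rho$, repeat (13) until $\rho>\rho_1$.

For (b), sufficiency follows from Theorem 2.2. For necessity, note that $e\equiv0$. Take $z=a_{-1}$, and use $t=c\,\varepsilon_{2j+1}$ in steps $2j$ and $2j+1$, where $c>0$ is small and depends only on $A$ and $m$. These perturbations are admissible, and

$$\frac{\|F(y_{2k})\|}{\|F(y_0)\|}=\prod_{j<k}\bigl(1+c^2\varepsilon_{2j+1}^2\bigr)\ge\exp\Bigl(\frac{c^2}4\sum_{j=1}^{2k}\varepsilon_j^2\Bigr).\tag{14}$$

For GMRES this holds for all $k$. For MINPERT it holds until the iterates leave a fixed ball. $\square$

By (5) and (14), for affine $F$ the worst growth factor per step under perturbations of size $\varepsilon$ is $1+\Theta(\varepsilon^2)$. The construction also turns every failure of restarted GMRES into divergence.

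**Corollary 4.1.** *Let $m\ge2$, and suppose that restarted GMRES($m$) does not converge to the solution of a nonsingular linear system from $y_0$. For every $\varepsilon>0$ there are perturbations $\|\Delta_k\|\le\varepsilon$ for which the GMRES version of (NK), started at $y_0$, diverges exponentially.*

*Proof.* The unperturbed norms $\|F(y_k)\|$ decrease to a positive limit. Any limit point $a_0$ of $F(y_k)/\|F(y_k)\|$ is a stagnation vector. Otherwise, the argument of Proposition 2.1 would give infinitely many reductions by a fixed factor.

Fix a small $t>0$ with $C_1t\le\varepsilon$. Some unperturbed iterate has the form $\rho z$ with $\|z-a_{-1}\|\le t$. From that iterate on, repeat (13). $\square$

**Remark 4.1.** The condition $m\ge2$ is needed in Theorem 4.1. Take GMRES(1) and $F(y)=Ay$ with $A=\operatorname{diag}(1,-1)$. A step maps $b=(b_1,b_2)^t$ to $((1-\alpha)b_1,(1+\alpha)b_2)^t$, where $\alpha=a+O(\varepsilon)$ and $a=(b_1^2-b_2^2)/\|b\|^2$. For small $\varepsilon$, the product $|b_1b_2|$ never increases. The squared norm is multiplied by $1-a^2+(\alpha-a)^2$. It can therefore increase only when $a=O(\varepsilon)$, and its new value is then at most $(2+O(\varepsilon^2))|b_1b_2|$. The solution is stable, although $(1,1)^t$ is a stagnation vector. $\square$

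### 4.3 Exact Jacobians

We now build the perturbations into $F'$ itself. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes only at 0. The quotient $\omega(t)/t$ is nonincreasing. Hence either $\omega(t)=O(t)$, or $\omega(t)/t\to\infty$ as $t\to0$.

**Theorem 4.2.** *Let $m\ge2$, let $A$ be nonsingular, and let $\omega$ be a modulus. Fix either solver and take $\Delta_k\equiv0$. The following are equivalent.*

(i) *The solution is stable for every $F$ satisfying (C1)–(C3), $F'(y^*)=A$, and $\|F'(x)-F'(y)\|=O(\omega(\|x-y\|))$ near $y^*$.*

(ii) *$A$ has no stagnation vector, or $\omega(t)=O(t)$.*

*If (ii) fails, a counterexample to (i) can be chosen such that:*

(a) *$F$ is $C^\infty$ except at $y^*$, and $\|F'(y)-A\|=O(\|y-y^*\|^q)$ for every $q$;*

(b) *from points arbitrarily close to $y^*$, the iterates leave a fixed ball. Until they do, every step strictly lowers the linear residual, and strictly raises both $\|F(y_k)\|$ and $\|y_k-y^*\|_*$.*

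*Proof.* Proposition 2.1 and Theorem 2.2 show that (ii) implies (i). Suppose that (ii) fails.

*The width function.* We need a nondecreasing $C^\infty$ function $h$ which vanishes for $\rho\le0$ and satisfies

$$0<h(\rho)\le1,\qquad\frac{\omega(h(\rho))}{h(\rho)}\ge\frac1\rho\qquad(\rho>0).\tag{15}$$

The function $H(\rho)=\sup\{t\in(0,1]:\omega(t)/t\ge1/\rho\}$ is positive and nondecreasing. Take a smooth nondecreasing $\vartheta$ which vanishes exactly on $(-\infty,1]$ and equals 1 on $[2,\infty)$. Then

$$h(\rho)=\sum_{j\ge1}2^{-j^2}H(2^{-j})\,\vartheta(2^j\rho)$$

is smooth and does not exceed $H(\rho)$, so it satisfies (15). All its derivatives vanish at 0. Hence $h/\rho$ is smooth, and is $O(\rho^q)$ for every $q$.

*The orbit.* Define

$$c_\pm(\rho)=\rho a_{-1}\pm h(\rho)a_1,\qquad\hat\rho=\rho+h(\rho)^2.$$

We shall arrange that $F(y)=Ay$ on these two curves, and that one iteration maps $c_\pm(\rho)$ to $c_\mp(\hat\rho)$. Write $h(\rho)+h(\hat\rho)=f(\rho)h(\rho)$, where

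$$f(\rho)=2+h(\rho)\int_0^1h'\bigl(\rho+\xi h(\rho)^2\bigr)\,d\xi\ge2$$

is smooth. Set

$$b=a_0\pm\frac h\rho a_2,\qquad d=a_1\mp\frac hf a_{-1},\qquad u=c_\pm'(\rho),\qquad t=\pm\frac{fh}\rho.$$

Then $Ac_\pm(\rho)=\rho b$ and $c_\mp(\hat\rho)=c_\pm(\rho)-\rho td$. These parameters are smooth in $\rho$ and equal $(a_0,a_1,a_{-1},0)$ at $\rho=0$. For a small $\rho_1\in(0,1)$, the matrices

$$D_\pm(\rho)=B(b,d,u,t,\mu\rho^2)-A$$

are therefore $C^\infty$ on $[0,\rho_1]$. By Lemma 4.1,

$$\|D_\pm(\rho)\|\le Ch(\rho)/\rho,\qquad D_\pm(\rho)c_\pm'(\rho)=0.\tag{16}$$

*The mapping.* Choose a linear functional $\phi$ with $\phi(a_{-1})=1$ and $\phi(a_1)=0$. Decrease $\rho_1$ so that $h(\rho)\le\rho$ and $\|\phi\|h(\rho)\le\rho/2$ on $[0,\rho_1]$. Let $\chi$ be a smooth function on $\mathbb R^N$, equal to 1 near 0 and supported in $\|z\|<\|a_1\|$. On the half-space $\phi(y)<\rho_1$, put $\rho=\phi(y)$ and

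$$G_\pm(y)=h(\rho)D_\pm(\rho)\,\chi(z)z,\qquad z=\frac{y-c_\pm(\rho)}{h(\rho)},$$

with $G_\pm=0$ for $\rho\le0$. Define $F(y)=Ay+G_+(y)+G_-(y)$.

The function $G_\mp$ vanishes near $c_\pm(\rho)$. At that point $F(y)=Ay$ and, by (16),

$$F'(y)=A+D_\pm(I-c_\pm'\phi)=A+D_\pm.$$

By (12), the iteration maps $c_\pm(\rho)$ to $c_\mp(\hat\rho)$. Starting from any $\rho_0\in(0,\rho_1/2)$, the parameter grows by at least $h(\rho_0)^2$ per step, so it eventually exceeds $\rho_1/2$. Since $a_0^ta_2=0$,

$$\|F(c_\pm(\rho))\|^2=\|c_\pm(\rho)\|_*^2=\rho^2+h(\rho)^2\|a_2\|^2,$$

which is strictly increasing. The corrections are nonzero, so they lower the linear residual by (3). This proves (b).

*Smoothness.* Let $G$ be either of $G_\pm$. On its support, $z$ is bounded and $\|y\|$ is comparable to $\rho$. There the first two derivatives of $z$ with respect to $y$ are $O(1/h)$ and $O(1/h^2)$. The matrix $P=hD_\pm$ satisfies $P=O(h^2/\rho)$, $P'=O(h/\rho)$ and $P''=O(1)$. The product rule gives

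$$\|G'(y)\|\le Ch(\rho)/\rho,\qquad\|G''(y)\|\le C/\rho.\tag{17}$$

Also $G=O(h^2/\rho)$, and $G$ vanishes near every nonzero point with $\phi(y)\le0$. This proves (a) and (C1)–(C3).

It remains to check the modulus. Let $\rho=\phi(x)\ge\phi(y)$, where we may assume $\rho>0$, and put $\delta=\|x-y\|$.

If $\delta\ge h(\rho)$, then (15), (17) and the monotonicity of $h$ give

$$\|G'(x)\|+\|G'(y)\|\le C\omega(h(\rho))\le C\omega(\delta).$$

If $\delta<h(\rho)$, then $\phi\ge\rho/2$ on the segment $[x,y]$, and

$$\|G'(x)-G'(y)\|\le\frac{C\delta}\rho\le C\delta\,\frac{\omega(h(\rho))}{h(\rho)}\le C\omega(\delta).\qquad\square$$

**Remark 4.2.** Even the modulus $t\log(1/t)$ allows instability. By (a), so does Lipschitz continuity of $F'$ *at* $y^*$, which is the strongest smoothness hypothesis in the convergence theorems of [2]. The Lipschitz condition in Theorem 2.2 must hold on a neighborhood. $\square$

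## 5 An Example with Restarted GMRES

It remains to examine condition (4). Identify $\mathbb R^2$ with $\mathbb C$, GMRES being performed over the reals, and consider

$$F(z)=iz+c|z|^az,\qquad c=-1-\frac{2i}a,\qquad a\in\{1,2\}.$$

For $a=1$ the derivative is Lipschitz. For $a=2$ the mapping is a cubic polynomial. In both cases $\|z\|_*=|z|$.

**Theorem 5.1.** *Use exact Jacobians, and compute the $k$-th Newton correction from the guess 0 by $l_k=\lfloor\pi/(\sqrt a\,|z_k|^a)\rfloor$ cycles of GMRES(1). Then, for small $z_k\neq0$,*

$$|z_{k+1}|=|z_k|\Bigl(1+\bigl(4-\tfrac{2+a}4\pi\bigr)|z_k|^a+O(|z_k|^{2a})\Bigr).$$

*Hence there is a disc about $0$ in which every nonzero orbit has strictly increasing errors until it leaves the disc.*

*Proof.* The iteration commutes with rotations, so let $z_k=\rho>0$ and $\delta=\rho^a$. The Jacobian acts by

$$Jw=iw+\delta c(w+a\operatorname{Re}w).$$

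Let $r_j$ be the value of $F(\rho)+Js$ after $j$ cycles, and $\varphi_j$ its argument. Then $r_0=\rho(i+\delta c)$. The quotient $\xi_j=Jr_j/r_j$ satisfies

$$\operatorname{Re}\xi_j=-\delta Q(\varphi_j),\qquad\operatorname{Im}\xi_j=1+O(\delta),$$

where

$$Q(\varphi)=a\cos^2\varphi+(\cos\varphi+\sin\varphi)^2>0.$$

One cycle multiplies $r_j$ by $1-\xi_j\operatorname{Re}\xi_j/|\xi_j|^2=(1+i\operatorname{Re}\xi_j/\operatorname{Im}\xi_j)^{-1}$. Consequently,

$$\varphi_{j+1}=\varphi_j+\delta Q(\varphi_j)+O(\delta^2),\qquad\log\frac{|r_{j+1}|}{|r_j|}=-\frac{\delta^2}2Q(\varphi_j)^2+O(\delta^3).$$

By the discrete Gronwall inequality, $\varphi_j$ differs by $O(\delta)$ from the solution of $\dot\varphi=Q(\varphi)$ at time $j\delta$, for $j\le l=l_k$. The quadratic form defining $Q$ has determinant $a$, so this solution advances by $\pi$ in time $\int_0^\pi d\varphi/Q=\pi/\sqrt a$. Thus $\varphi_l=\varphi_0+\pi+O(\delta)$, and

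$$\log\frac{|r_l|}{|r_0|}=-\frac\delta2\int_0^\pi Q\,d\varphi+O(\delta^2)=-\kappa\delta+O(\delta^2),\qquad\kappa=\frac{2+a}4\pi<4.$$

We may therefore write $r_l=-r_0(1-\kappa\delta+i\sigma\delta+O(\delta^2))$, with $\sigma$ real and bounded. Since $J\rho=r_0+ac\delta\rho$ and $Js=r_l-r_0$,

$$J(z_{k+1}+\rho)=r_l+r_0+2ac\delta\rho=\rho\delta\bigl(\sigma-2a+i(\kappa-4)\bigr)+O(\rho\delta^2).$$

Applying $J^{-1}=-i+O(\delta)$, we obtain

$$z_{k+1}=-\rho\bigl(1+(4-\kappa)\delta+i(\sigma-2a)\delta+O(\delta^2)\bigr).$$

Taking moduli gives the formula. In a small disc, the increments of $|z_k|$ are at least a fixed positive multiple of $|z_0|^{1+a}$, so the orbit leaves the disc. $\square$

For $a=1$, the product $l_k\|F(z_k)\|$ is close to $\pi$ near the solution. Condition (4) is therefore optimal up to a constant factor. For $a=2$, a regular zero of a polynomial mapping repels all nearby iterates, although every inner cycle strictly lowers the linear residual.

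## 6 Conclusions

For a fixed Krylov dimension $m\ge2$, the Jacobian at the solution decides between two cases. If it has no stagnation vector, Newton–GMRES and Newton–MINPERT converge locally and tolerate small perturbations. If it has one, arbitrarily small perturbations make the solution unstable. Stability then follows from a Lipschitz derivative and small, square summable perturbations, and both conditions are sharp in the senses of Theorems 4.1 and 4.2. In particular, the one-step estimate of [2] does not yield a nonincreasing error curve under (C1)–(C3).

The divergence is slow, and in Theorem 3.1 it may follow a long phase of apparent convergence. Rejecting steps that raise $\|F\|$ prevents it, but observing a decrease of the inner residual does not.

We have not classified the case $m=1$, where Remark 4.1 shows that the answer is different. Nor have we determined all the Jacobians that can be destabilized by a *constant* perturbation.

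## References

[1] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[2] E. Cătinaş, *Inexact perturbed Newton methods and applications to a class of Krylov solvers*, J. Optim. Theory Appl., 108 (2001), pp. 543–571.

[3] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[4] E. M. Kasenally and V. Simoncini, *Analysis of a minimum perturbation algorithm for nonsymmetric linear systems*, SIAM J. Numer. Anal., 34 (1997), pp. 48–66.

[5] K. Turner and H. F. Walker, *Efficient high accuracy solutions with GMRES(m)*, SIAM J. Sci. Stat. Comput., 13 (1992), pp. 815–825.

[6] P. N. Brown and A. C. Hindmarsh, *Reduced storage matrix methods in stiff ODE systems*, Appl. Math. Comput., 31 (1989), pp. 40–91.

[7] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

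[8] I. Zavorin, D. P. O'Leary and H. Elman, *Complete stagnation of GMRES*, Linear Algebra Appl., 367 (2003), pp. 165–183.

[9] P. N. Brown and Y. Saad, *Convergence theory of nonlinear Newton–Krylov algorithms*, SIAM J. Optim., 4 (1994), pp. 297–330.

[10] P. Deuflhard, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*, Springer, Berlin, 2004.

[11] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[12] L. G. Rebholz and F. Xue, *Asymptotic convergence of nonlinear GMRES: sharp rates and irregular residual behavior*, arXiv:2612.47292.

[13] W. Joubert, *On the convergence behavior of the restarted GMRES algorithm for solving nonsymmetric linear systems*, Numer. Linear Algebra Appl., 1 (1994), pp. 427–447.

[14] E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput., 32 (2010), pp. 186–196.

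[15] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[16] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[17] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.
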